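# Group Comparison with Unmodeled AI Judges: An Identification Threshold and the Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two groups of items with an AI judge requires separating item quality from the effects of context. Existing guarantees assume a correct parametric model for the context. We keep the logit model for quality, but let the context be an unknown function of earlier items, earlier ratings and a hidden random state. Such a judge can imitate a Markov mixed model exactly while having a different group contrast. We show that the judge's own order effect can resolve this ambiguity. If the contexts after a rejection and after an acceptance lie in disjoint intervals, the contrast is identified in a large pool. If the intervals overlap, it is not. In the disjoint case, the minimax error from $n$ ratings, over all adaptive designs and estimators, is $n^{-\kappa/2+o(1)}$, where $\kappa\in(0,1)$ is the saddle value of a harmonic measure. Short random batches attain this rate. With a Gaussian batch effect, no order effect is needed, and any bounded memory permits a rate arbitrarily close to the parametric one.

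## 1 Introduction

Large language models are often asked to decide which of two methods produces better outputs. The outputs are rated in batches, and each rating depends on its context. Li and Ding (2026) describe this dependence by a Markov generalized linear mixed model (GLMM). They prove that averaging the ratings can turn a difference in spread into a spurious difference in mean quality, and they recommend fitting the GLMM instead.

Their guarantee requires the fitted model to be correct. Robustness to omitted lags is supported by simulation, and other kinds of context are not covered. Yet Xie and Alanwar (2026) find that verdicts depend on the texts of neighboring items as well as on earlier verdicts. A judge may also have hidden randomness, such as sampled reasoning, that changes from slot to slot. Averaging over omitted context bends the response curve, which is the same mechanism that defeats the naive average.

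This paper determines when, and how accurately, groups can be compared without a model for the context. The key quantity is the range of the context after two observable histories, such as a rejection and an acceptance. Overlapping ranges leave the comparison ambiguous at every budget. Disjoint ranges identify the latent quality scale, although both context distributions are unknown. In that case we prove upper and lower bounds with the same exponent.

Several lines of work are related. Attenuation of logit effects under averaging is classical (Zeger et al., 1988), and Wang and Louis (2003) construct a mixing law that preserves the logistic shape while changing its scale. Bond and Lang (2019) show that comparisons of latent means can depend on an unidentified scale. Xu et al. (2026) establish identification limits for pairwise LLM judges with item-level biases. Our negative result belongs to this tradition.

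Known positive results use structure that is absent here. Conditional likelihood removes a hidden effect that stays constant across observations (Rasch, 1960; Honoré and Kyriazidou, 2000). Identification of mixed logit models uses observed continuous covariates (Fox et al., 2012), whereas our item qualities are latent. The closest analogue is the duration model of Elbers and Ridder (1982), where an unknown time scale is recovered from strata that share one mixing law up to scale. Our two strata have unrelated mixing laws. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020), and complex analysis yields minimax exponents for linear functionals of mixtures (Polyanskiy and Wu, 2019). Our functional is nonlinear, because both the mixing laws and the points at which they are evaluated are unknown.

Section 2 introduces the model. Section 3 gives the identification threshold, and Section 4 gives the minimax rate. Section 5 treats judges with a batch effect and arbitrary bounded memory. Section 6 discusses implications and limitations. All proofs are in the Supplementary Material.

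## 2 A Statistical Model of AI Judges with Unknown Context

A pool of $V$ items is divided into groups $\mathcal A$ and $\mathcal B$, of sizes $V_{\mathcal A}$ and $V_{\mathcal B}$. Item $v$ has quality $\theta_v$ in a known compact interval $\Theta$ of positive length. As in Li and Ding (2026), the target is the difference of group means,
$$\delta=\bar\theta_{\mathcal A}-\bar\theta_{\mathcal B}.$$

A batch presents distinct items $v_1,v_2,\dots$ in sequence. Given the past and a hidden state $\xi$, the $j$th rating satisfies
$$Y_j\sim\mathrm{Bernoulli}\big(\sigma(\theta_{v_j}+C_j)\big),\qquad C_j=f_j(\xi;v_1,Y_1,\dots,v_{j-1},Y_{j-1}),\tag{1}$$
where $\sigma(x)=(1+e^{-x})^{-1}$. The state $\xi$ is drawn independently for each batch and may be infinite-dimensional. A *judge* consists of the law of $\xi$ and the measurable functions $f_j$, all unknown. The Markov GLMM is the special case
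$$C_j=\sum_{k=1}^K\beta_kY_{j-k}+\gamma\mathbf 1_{\{j=1\}}+u,\qquad u\sim\mathcal N(0,\sigma_b^2).\tag{2}$$

A *design* chooses the next item, and when to start a new batch, possibly using all earlier data. The *random shuffle* of length $m$ uses $N$ independent, uniformly random ordered lists of $m$ distinct items. The case $m=V$ is the usual complete shuffle. Two pairs of qualities and judge are *equivalent* if they generate the same data law under every design.

Fix compact intervals $J_0,J_1$ of positive length. We call a judge *lag-anchored* if
$$C_j\in J_{Y_{j-1}}\quad\text{for all }j,\qquad Y_0:=0.$$
Inside these intervals the context is unrestricted. For illustration, the lag coefficients $(-1.055,-0.380,-0.311)$ fitted to one judge by Li and Ding give the disjoint ranges $[-0.691,0]$ and $[-1.746,-1.055]$ for the serial part of (2). The batch effect is treated in Section 5.

## 3 Identification of the Group Contrast

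We first show that a perfect fit of a working model does not validate its group comparison.

**Proposition 1.** *Given qualities $\theta$ and numbers $b,t>0$, put*
$$\theta_v^*=\theta_v+\log\Big(1+\frac{t}{e^{\theta_v}+b}\Big).$$
*For every judge $\mathcal J^*$ there is a judge $\mathcal J$ such that $(\theta,\mathcal J)$ and $(\theta^*,\mathcal J^*)$ are equivalent. Unless the groups have identical empirical quality distributions, the two contrasts differ for all but finitely many $b$, once $t$ is small enough.*

Take $\delta=0$ and let $\mathcal J^*$ be a first-order GLMM. The data then follow that GLMM exactly, with a nonzero contrast. Any test that is consistent under the GLMM rejects the true null with probability tending to one, and no predictive check can detect the error.

For lag-anchored judges there is a threshold. Let $\mathcal W_k$ be the supremum of $|\delta-\tilde\delta|$ over equivalent lag-anchored pairs with qualities in $\Theta$, where the first pool has at least $k$ distinct qualities.

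**Theorem 1 (Identification threshold).**

1. *If $J_0\cap J_1=\varnothing$, then $\mathcal W_k\to0$ as $k\to\infty$.*
2. *If $J_0\cap J_1$ has nonempty interior, then $\inf_k\mathcal W_k>0$.*

Any positive gap suffices, however wide the intervals are. To see the idea, plot each item's acceptance probability after an acceptance against its acceptance probability after a rejection. The items trace an analytic curve. Under separation, this curve extends to a copy of the complex upper half-plane with coordinate $e^\theta$. The only changes of that coordinate that fix the ends of the curve are dilations. These shift all qualities equally and leave $\delta$ unchanged.

## 4 Group-Level Inference at the Optimal Rate

From now on, $J_0$ and $J_1$ are known and disjoint. Write $L=\log N$. The upper bound allows more general histories than the previous rating.

**Assumption 1 (Anchor).** There are a constant $a>0$, an integer $\ell\le L^2$ and a known statistic $S=S(Y_1,\dots,Y_\ell)\in\{0,1,\varnothing\}$ such that, for every choice of the first $\ell$ items and for $s=0,1$,
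$$\Pr(S=s)\ge a,\qquad \Pr(S=s,\ C_{\ell+1}\notin J_s)\le 1/N.$$

Lag-anchored judges satisfy this with $\ell=1$ and $S=Y_1$.

**Assumption 2 (Pool).** Each group has at least $V/4$ items, and $L^{50}\le V\le N/L^{50}$. Every subinterval of $\Theta$ of length $L^{-5}$ contains the qualities of at least $VL^{-6}$ items.

Polylogarithmically many items, or polylogarithmically many ratings per item, are therefore allowed. We have not optimized the powers of $L$.

### 4.1 The exponent

Define three disjoint real intervals,
$$I=\{e^\theta:\theta\in\Theta\},\qquad E_s=\{-e^{-c}:c\in J_s\}.$$
Let $\omega$ be the continuous function on the Riemann sphere $\widehat{\mathbb C}$ that equals $1$ on $I$, equals $0$ on $E=E_0\cup E_1$, and is harmonic elsewhere. Equivalently, $\omega(z)$ is the probability that planar Brownian motion from $z$ hits $I$ before $E$. With $\mathcal G$ the bounded gap between $E_0$ and $E_1$, set
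$$\kappa=\max_{x\in\mathcal G}\omega(x)\in(0,1).$$

The exponent can be computed by quadrature. Let $R$ be the monic polynomial whose six roots are the endpoints of the three intervals, and let $\mathcal G'$ be the bounded gap between $E$ and $I$. Then
$$\zeta=\frac{\int_{\mathcal G}xR^{-1/2}\,dx}{\int_{\mathcal G}R^{-1/2}\,dx},\qquad
\kappa=\frac{\int_{\mathcal G}|x-\zeta|R^{-1/2}\,dx}{2\int_{\mathcal G'}|x-\zeta|R^{-1/2}\,dx}.\tag{3}$$

### 4.2 The estimator

We use moment matching, as Tian et al. (2017) do for binomial mixtures. Put $D=\lceil3L^{10}\rceil$. Let $\mathcal Q$ consist of the functions $P(p_0)$ and $p_1P(p_0)$, where $P$ is a real polynomial of degree at most $D$ with $|P|\le1$ on $[0,1]$.

For a set $T$ containing $\lceil V_G/L^2\rceil$ items from each group $G$, proceed as follows.

1. Assign a batch to cell $(v,s)$ if its first $\ell$ items avoid $T$, its anchor is $S=s$, and its next item is $v\in T$. Record the rating of $v$. Keep the first $r$ ratings in each cell, where $r$ is the smallest cell count.
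2. Write $p_{sv}$ for the acceptance probability in cell $(v,s)$. For $Q\in\mathcal Q$, estimate the mean of $Q(p_{0v},p_{1v})$ over $T\cap G$ by replacing each $p_{sv}^k$ with $\binom{X_{sv}}k/\binom rk$, where $X_{sv}$ counts acceptances. Call the result $\hat m_G(Q)$.
3. Choose $\tilde\theta\in\Theta^T$ and laws $\tilde H_s$ on $J_s$ to minimize $\sup_{G,Q}|\tilde m_G(Q)-\hat m_G(Q)|$. Here $\tilde m_G$ is computed from $\tilde p_{sv}=\int\sigma(\tilde\theta_v+c)\,d\tilde H_s(c)$.

Let $\hat\delta_T$ be the group contrast of $\tilde\theta$, with $\hat\delta_T=0$ if $r<2D^4$. The estimator $\hat\delta$ is the average of $\hat\delta_T$ over all such $T$.

### 4.3 Matching bounds

**Theorem 2 (Upper bound).** *Fix $\eta>0$. Under a random shuffle of any length $m>\ell$, for all large $N$,*
$$\mathbb E|\hat\delta-\delta|\le N^{-\kappa/2+\eta},$$
*uniformly over judges and pools satisfying Assumptions 1 and 2.*

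By Markov's inequality, the interval $\hat\delta\pm N^{-\kappa/2+2\eta}$ has coverage tending to one uniformly.

**Theorem 3 (Lower bound).** *Fix $\eta>0$ and any sequence of group sizes allowed by Assumption 2. For large $N$ there are two pools satisfying Assumption 2, each with a lag-anchored judge, such that*
$$\delta=0,\qquad|\tilde\delta|\ge N^{-\kappa/2-\eta}.$$
*The total variation distance between their data laws tends to zero, uniformly over all designs that collect at most $N^{1+\eta}$ ratings.*

Hence, for lag-anchored judges and a budget of $n=N^{1+o(1)}$ ratings with $n\ge2N$,
$$\inf_{\text{design, estimator}}\ \sup_{\text{judge, pool}}\mathbb E|\hat\delta-\delta|=n^{-\kappa/2+o(1)}.$$
The same exponent gives the smallest detectable group difference. Since $\kappa<1$, confidence intervals of the usual length $n^{-1/2}$ cannot be uniformly valid over this class.

## 5 Robustness to Arbitrary Bounded Memory

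A batch effect supplies an anchor automatically. Very lenient and very strict batches can be recognized from their early ratings, and their contexts lie far apart.

**Corollary 1.** *Suppose $C_j=u+Z_j$, where $u$ is a function of $\xi$ with a fixed unknown law of full support on $\mathbb R$. Suppose only that $|Z_j|+\max_{\theta\in\Theta}|\theta|\le B$ for a known $B$. Let Assumption 2 hold, with its last condition required only on a fixed subinterval $\Theta'\subset\Theta$ of positive length.*

*For each $\eta>0$ there is a choice of $S,J_0,J_1$, depending on neither the law of $u$ nor the form of $Z_j$, such that under a random shuffle with $m>L^2$,*
$$\mathbb E|\hat\delta-\delta|\le N^{-1/2+\eta}$$
*for all large $N$, uniformly over the pools and the terms $Z_j$.*

This covers every model (2) with $\sigma_b>0$. It also allows any bounded addition to that model, including infinitely many lags, nonlinear interactions, effects of earlier texts and hidden noise in every slot. When $m=N^{o(1)}$, dropping the model for memory costs an arbitrarily small power of the budget.

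In this setting, identification alone also follows by letting $u\to-\infty$, an instance of identification at infinity (Chamberlain, 1986). The estimator above instead uses events whose probabilities stay bounded away from zero.

## 6 Discussion and Practical Guidelines

Goodness of fit cannot certify a comparison of latent means. An assumption about unmodeled context is unavoidable, and a bound on its range can replace a full model. Variation in judge stringency is useful for this purpose, because well-separated strict and lenient contexts calibrate the quality scale.

The results have several limitations. Model (1) keeps the logit link and the additivity of quality and context, and it excludes dependence on later items. The constants are not explicit, and we make no claim about computational efficiency or small-sample performance. The estimator uses one target rating per batch, so it is optimal per rating only when $m=N^{o(1)}$. We do not settle the best rate for much longer batches, or the boundary case in which $J_0$ and $J_1$ share one point.

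## References

- Bercovici, H. and Voiculescu, D. (1995). Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probab. Theory Related Fields* 103.
- Bond, T. and Lang, K. (2019). The sad truth about happiness scales. *J. Polit. Econ.* 127.
- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Donoghue, W. (1974). *Monotone Matrix Functions and Analytic Continuation.* Springer.
- Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Rev. Econ. Stud.* 49.
- Fox, J., Kim, K., Ryan, S. and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics* 166.
- Honoré, B. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.
- Li, T. and Ding, J. (2026). Trustworthy method comparison with AI judges. arXiv:2610.07755.
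- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests.*
- Thale, J. (1956). Univalence of continued fractions and Stieltjes transforms. *Proc. Amer. Math. Soc.* 7.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS.*
- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- Wang, Z. and Louis, T. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90.
- Xie, P. and Alanwar, A. (2026). Judged in company. arXiv:2610.40241.
- Xu, J., Zeng, D., Paisley, J. and Zhao, Q. (2026). When can you debias an LLM judge? arXiv:2607.02104.
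- Zeger, S., Liang, K.-Y. and Albert, P. (1988). Models for longitudinal data. *Biometrics* 44.

# Supplementary Material

**Summary.** Section A proves a rigidity property of response curves, and Section B proves the identification results. Section C makes rigidity quantitative. Sections D and E prove the minimax bounds, and Section F proves Corollary 1. The standard potential theory used below can be found in Ransford (1995).

## A Response curves

Write $x_v=e^{\theta_v}$, and let $\mathbb H$ be the open upper half-plane. Let $\mathcal P_s$ be the set of functions
$$\pi(z)=\int\frac{z}{z+b}\,dH(b),$$
where $H$ is a probability law on $-E_s$. With $b=e^{-c}$, the value $\pi(e^\theta)$ is the acceptance probability under a context law on $J_s$. Let $D_s$ be the closed disc with diameter $E_s$. When $J_0$ and $J_1$ are disjoint, so are these discs.

**Lemma 1.**

(a) *The class $\mathcal P_s$ is compact under locally uniform convergence on $\widehat{\mathbb C}\setminus E_s$. Each member maps $\mathbb H$ into $\mathbb H$, is real on $(\mathbb R\cup\{\infty\})\setminus E_s$, and maps $[0,\infty]$ increasingly onto $[0,1]$. It is locally injective outside $D_s$.*

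(b) *For $\pi_s\in\mathcal P_s$, the functions $\pi_1\circ\pi_0^{-1}$ and $\log\pi_0^{-1}(p)-\operatorname{logit}p$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.*

*Proof.* Compactness follows from weak compactness of the laws, and the mapping properties are immediate. Local injectivity is classical (Thale, 1956). At a finite $z\notin D_s$, the segment $E_s$ subtends an acute angle. The numbers $(z+b)^{-2}$ therefore lie in an open half-plane bounded by a line through $0$, so $\pi'(z)=\int b(z+b)^{-2}dH\ne0$. At infinity, use $\pi(z)=1-z^{-1}\int b\,dH+O(z^{-2})$.

For (b), use the coordinate $q=z/(1+z)$, in which $\pi=\int q/(q+b(1-q))\,dH$. These functions are holomorphic and uniformly bounded near $[0,1]$. They fix $0$ and $1$, and their derivatives are uniformly positive on $[0,1]$. Their inverses therefore have the same properties on a fixed neighborhood of $[0,1]$. Both claims follow. ∎

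For two pairs $\pi_s,\tilde\pi_s\in\mathcal P_s$, define
$$\tau=\pi_1\circ\pi_0^{-1},\qquad\tilde\tau=\tilde\pi_1\circ\tilde\pi_0^{-1},\qquad\phi_s=\tilde\pi_s^{-1}\circ\pi_s.$$
On $[0,\infty]$ we have
$$\phi_1=\tilde\pi_1^{-1}\circ\tau\circ\pi_0,\qquad\phi_0=\tilde\pi_1^{-1}\circ\tilde\tau\circ\pi_0.\tag{4}$$

**Lemma 2 (Rigidity).** *Suppose $J_0\cap J_1=\varnothing$. If $\phi_0=\phi_1$ on $I$, there is $\lambda>0$ such that $\phi_0(x)=\phi_1(x)=\lambda x$ for all $x>0$.*

*Proof.* By analyticity, $\phi_0=\phi_1=:\phi$ on $(0,\infty)$. Let $\mathcal X$ be the set of non-isolated points of
$$\{(z,w)\in\mathbb H^2:\ \pi_0(z)=\tilde\pi_0(w),\ \pi_1(z)=\tilde\pi_1(w)\}.$$
It is closed in $\mathbb H^2$.

Given $(z_0,w_0)\in\mathcal X$, choose $s$ with $w_0\notin D_s$. Near this point, equation $s$ is equivalent to $w=h(z)$ with $h$ holomorphic. The other equation then has a non-isolated solution in $z$, so it holds identically. Thus the projection of $\mathcal X$ to the $z$ coordinate is a local homeomorphism.

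This projection is also proper. Otherwise there would be $(z_n,w_n)\in\mathcal X$ with $z_n\to z\in\mathbb H$ and $w_n\to w\in\mathbb R\cup\{\infty\}$. Choose $s$ with $w\notin E_s$. Then $\tilde\pi_s(w_n)$ has a real limit, whereas $\pi_s(z_n)\to\pi_s(z)\in\mathbb H$, a contradiction.

A proper local homeomorphism is a covering, and $\mathbb H$ is simply connected. Each component of $\mathcal X$ therefore projects bijectively onto $\mathbb H$. By symmetry the same holds for the $w$ coordinate, so each component is the graph of a conformal automorphism of $\mathbb H$.

Since $\phi$ is real analytic with $\phi'>0$, its graph over a small upper half-disc centered at $1$ lies in $\mathcal X$. Hence $\phi$ is a Möbius map. It fixes $0$ and $\infty$, so it is a dilation. ∎

## B Proofs for Section 3 (identification)

**Proof of Proposition 1.** Put $x=e^{\theta_v}$, so that $e^{\theta_v^*}=x(x+b+t)/(x+b)$. For a context $c$, with $\alpha=e^{-c}$,
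$$\sigma(\theta_v^*+c)=\frac{x(x+b+t)}{(x+\alpha_1)(x+\alpha_2)},\qquad\alpha_1\alpha_2=\alpha b,\quad\alpha_1+\alpha_2=\alpha+b+t.$$
These equations give $0<\alpha_1<\min(\alpha,b)$, and hence $\alpha_2>b+t$. Choose $p\in(0,1)$ with $p\alpha_2+(1-p)\alpha_1=b+t$. Then
$$\sigma(\theta_v^*+c)=p\,\sigma(\theta_v-\log\alpha_1)+(1-p)\,\sigma(\theta_v-\log\alpha_2).\tag{5}$$
None of $p,\alpha_1,\alpha_2$ depends on $v$.

At each slot, let $\mathcal J$ compute the context $c$ that $\mathcal J^*$ would use. It then uses a fresh hidden coin to select $-\log\alpha_1$ or $-\log\alpha_2$, with probabilities $p$ and $1-p$. Equation (5) gives equivalence.

The contrasts differ by
$$t\Big(\frac1{V_{\mathcal A}}\sum_{v\in\mathcal A}\frac1{x_v+b}-\frac1{V_{\mathcal B}}\sum_{v\in\mathcal B}\frac1{x_v+b}\Big)+O(t^2).$$
The bracket is a rational function of $b$. It vanishes identically only if the two empirical distributions agree. ∎

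**Proof of Theorem 1.** For part 2, choose $c_0$ in the interior of $J_0\cap J_1$. Let $\mathcal J^*$ have constant context $c_0$, and take $b=e^{-c_0}$. As $t\to0$, both contexts in (5) tend to $c_0$. Both judges are therefore lag-anchored for a small fixed $t$. Place the two groups in disjoint compact subintervals of the interior of $\Theta$, with as many distinct qualities as desired. For small $t$ the qualities $\theta_v^*$ also lie in $\Theta$. Since $\theta_v^*-\theta_v$ is strictly decreasing in $\theta_v$, the contrasts differ by at least a fixed positive amount.

For part 1, suppose that $|\delta-\tilde\delta|\ge c>0$ along a sequence with $k\to\infty$. Each example has items $v,w$ with
$$|(\tilde\theta_v-\theta_v)-(\tilde\theta_w-\theta_w)|\ge c.\tag{6}$$
Present a third item first. Let $\pi_s$ and $\tilde\pi_s$ be the response curves for the laws of $C_2$ given $Y_1=s$. Equivalence gives $\pi_s(x_i)=\tilde\pi_s(\tilde x_i)$ for every other item $i$. Thus $\tau-\tilde\tau$ has at least $k-1$ zeros in $[0,1]$.

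Pass to a subsequence along which all four curves converge. By Lemma 1(b) and Hurwitz's theorem, the limit of $\tau-\tilde\tau$ vanishes identically. By (4) and Lemma 2, $\log(\phi_0(x)/x)$ converges uniformly on $I$ to a constant. This contradicts (6), because $\tilde x_i=\phi_0(x_i)$ for $i=v,w$. ∎

## C Sharp stability

**Lemma 3.** *Formula (3) holds, the maximum of $\omega$ on $\mathcal G$ is attained at $\zeta$, and $\omega''(\zeta)<0$ along the real axis. The set $\{\omega<\kappa\}$ has exactly two components, $U_0\supset E_0$ and $U_1\supset E_1$. Moreover, $D_s\cap\{\omega<\kappa\}\subset U_s$.*

*Proof.* Let $F$ be a primitive of $(z-\zeta)/\sqrt{R(z)}$ in $\mathbb H$. It is continuous up to the boundary, including infinity. Its derivative is imaginary on the three intervals and real on the rest of the real line. Thus $\operatorname{Re}F$ is constant on each interval, and it extends by reflection to a function harmonic off the intervals.

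The choice of $\zeta$ makes the constants on $E_0$ and $E_1$ equal. The constant on $I$ is different, since $F'$ has no zero in $\mathcal G'$. Hence $\omega$ is an affine function of $\operatorname{Re}F$. The first assertions follow, because $\zeta$ is the only zero of $F'$ in $\mathcal G$ and is simple.

By the maximum principle, every component of $\{\omega<\kappa\}$ meets $E$. Likewise,
$$\text{for }0<t<1,\text{ every component of }\{\omega>t\}\text{ meets }I.\tag{7}$$
Suppose a path joins $E_0$ to $E_1$ with $\omega\le t<\kappa$ along it. By (7), another path joins $\zeta$ to $I$ inside $\{\omega>t\}$. Since $\omega(\bar z)=\omega(z)$, both paths can be folded into the closed upper half-plane. Their endpoints alternate on its boundary, so they meet, a contradiction. Thus $U_0\ne U_1$.

For the last claim, apply an automorphism of $\mathbb H$ that sends $E_s$ to $[-\infty,0]$. It sends $D_s$ to the closed left half-plane together with infinity. In the new coordinate, the Poisson formula shows that $\omega(z)$ is a constant multiple of
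$$\int_0^\infty\frac{\operatorname{Im}z}{|z-t|^2}\,\omega(t)\,dt\qquad(z\in\mathbb H).$$
If $\operatorname{Re}z\le0$, this decreases as $z$ moves horizontally to the left, and the ray ends at $\infty\in E_s$. So $\omega(z)<\kappa$ implies $z\in U_s$. The lower half-plane is symmetric, and the real points of $D_s$ belong to $E_s$. ∎

**Proposition 2 (Stability).** *For each $\eta>0$ there is $\varepsilon_0>0$ with the following property. Suppose $\pi_s,\tilde\pi_s\in\mathcal P_s$ satisfy*
$$\sup_I|\phi_0-\phi_1|\le\varepsilon\quad\text{for some }\varepsilon\in(0,\varepsilon_0],\qquad\min_{x\in I}|\phi_0(x)-x|\le\varepsilon_0.$$
*Then there is a real constant $c$ such that*
$$\big|\log(\phi_0(x)/x)-c\big|\le\varepsilon^{\min(\kappa,\,\omega(x))-\eta}\qquad\text{for all }x>0.$$

*Proof.* We may assume $\eta<\kappa$. If the claim fails, there is a sequence of counterexamples along which $\varepsilon\to0$ and $\min_I|\phi_0(x)-x|\to0$. We suppress the index and put $\eta'=\eta/3$.

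*Step 1 (continuation).* Pass to a subsequence along which all four curves converge. By Lemma 2, the limit of $\phi_s$ is a dilation. It has a fixed point in $I$, so it is the identity. Thus $\pi_s$ and $\tilde\pi_s$ have a common limit $\pi_s^\infty$.

Let $\Omega_s$ be $\widehat{\mathbb C}\setminus E_s$ with the critical points of $\pi_s^\infty$ removed. These points lie in $D_s$ and can accumulate only on $E_s$. By Rouché's theorem, near any compact subset of $\Omega_s$ the equation $\tilde\pi_s(w)=\pi_s(z)$ eventually has a unique solution $w$ close to $z$ in the spherical metric. This solution extends $\phi_s$ analytically, fixes $0$ and $\infty$, and converges to the identity. Therefore
$$k_s(z)=\phi_s(z)/z-1$$
is holomorphic there, including at $0$ and $\infty$, and tends to zero uniformly. Put $f=k_0-k_1$. Then $|f|\le C\varepsilon$ on $I$, for a constant $C\ge1$.

*Step 2 (propagation).* Let $K\subset\Omega_0\cap\Omega_1$ be a compact set containing $I$. We claim that eventually
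$$|f|\le C\varepsilon^{\omega-\eta'}\quad\text{on }K.\tag{8}$$
Only finitely many of the removed critical points lie in $\{\omega\ge\eta'/2\}$. Let $h\ge0$ be the sum of the Green functions of $\widehat{\mathbb C}\setminus E$ with poles at these points. Choose $t>0$ with $th<\eta'/2$ on $K$.

The set $\{\omega\ge\eta'/2,\ th\le1\}$ is compact in $\Omega_0\cap\Omega_1$, so eventually $|f|\le1$ on it and on $K$. The function
$$\frac{\log(|f|/C)}{\log(1/\varepsilon)}+\omega-\frac{\eta'}2-th$$
is subharmonic on $\{\omega>\eta'/2,\ th<1\}\setminus I$ and nonpositive on its boundary. The maximum principle gives (8) on the part of $K$ in this set. On the rest of $K$, (8) is immediate.

*Step 3 (gluing).* By Lemma 3, the compact sets
$$K_s=D_s\cup\big(U_s\cap\{\omega\le\kappa-\eta'\}\big)$$
are disjoint. Fix a smooth function $\chi:\widehat{\mathbb C}\to[0,1]$ that equals $0$ near $K_0$, equals $1$ near $K_1$, and is constant near infinity. Eventually
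$$g=\chi k_0+(1-\chi)k_1$$
is defined and smooth on the whole sphere, and $g\to0$ uniformly.

We have $\bar\partial g=f\,\bar\partial\chi$. The support of $\bar\partial\chi$ is a compact subset of the plane that avoids both discs and lies in $\{\omega>\kappa-\eta'\}$. Hence (8) and the Cauchy–Pompeiu formula give
$$\sup_z|g(z)-g(\infty)|\le \sup_z\int\frac{|f(w)\,\bar\partial\chi(w)|}{|z-w|}\,dA(w)\le C'\varepsilon^{\kappa-2\eta'}.$$
On $[0,\infty]$ we have $k_0-g=(1-\chi)f$. Applying (8) on this compact set gives
$$|k_0(x)-\operatorname{Re}g(\infty)|\le C''\varepsilon^{\min(\kappa,\omega(x))-2\eta'}.$$
The logarithm is Lipschitz near $1$, so the conclusion eventually holds with $c=\log(1+\operatorname{Re}g(\infty))$. This contradicts the choice of the sequence. ∎

## D Proof of Theorem 2 (upper bound)

Constants $c,C>0$ depend only on $\Theta,J_0,J_1,a,\eta$. We take $\eta<\kappa$ and $N$ large. Let $\delta_T$ be the true contrast within $T$. Its average over $T$ equals $\delta$.

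Call $T$ *good* if every subinterval of $\Theta$ of length $2L^{-5}$ contains the qualities of at least $|T|L^{-6}/4$ items of $T$. Each such interval contains a cell of a fixed grid of mesh $L^{-5}$. For uniform $T$, each grid cell has expected count at least $VL^{-8}\ge L^{42}$. Chernoff's bound for sampling without replacement shows that all but a fraction $1/N$ of the sets are good. All contrasts are bounded, so it suffices to treat a fixed good $T$.

*Step 1 (a common context law).* Given a prefix that avoids $T$, together with its ratings and $\xi$, every $v\in T$ is equally likely to come next. The law of $C_{\ell+1}$ in cell $(v,s)$ therefore does not depend on $v$.

A prefix avoids $T$ with probability at least $(1-3/L^2)^{L^2}\ge c$. By Assumption 1, each cell has probability at least $c/V$, and its context law puts mass at most $C/N$ outside $J_s$. Hence there are $\pi_s\in\mathcal P_s$ with
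$$|p_{sv}-\pi_s(x_v)|\le C/N\qquad(v\in T).\tag{9}$$
By Chernoff's bound, $r\ge cN/V\ge2D^4$ with probability at least $1-1/N$. Condition on cell labels for which this holds. The retained ratings come from different batches and are independent Bernoulli variables.

*Step 2 (moment error).* Let $P$ have degree at most $D$, with $|P|\le1$ on $[0,1]$. Markov's polynomial inequality gives $|P^{(k)}|\le(2D^2)^k$ there. The Hoeffding decomposition of the unbiased estimator of $P(p)$ gives its variance as
$$\sum_{k=1}^D\frac{P^{(k)}(p)^2\,(p(1-p))^k}{k!^2\binom rk}\le e^{2D^4/r}-1\le\frac{4D^4}r,$$
where we used $\binom rk\ge(r/2)^k/k!$. Multiplying by the independent estimator of $p_1$ raises this bound to at most $5D^4/r$.

Let $m_G(Q)$ be the mean of $Q(\pi_0(x_v),\pi_1(x_v))$ over $T\cap G$, and put
$$\Delta=\frac1N+\sup_{G,Q}|\hat m_G(Q)-m_G(Q)|.$$
Every admissible $P$ is a combination of the first $D+1$ Chebyshev polynomials of $[0,1]$, with coefficients bounded by $2$. The variance bound, (9) and $r|T\cap G|\ge cN/L^2$ therefore give
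$$\mathbb E\Delta\le CL^{31}N^{-1/2}.\tag{10}$$
The true qualities and the curves $\pi_s$ are feasible for the fit, so
$$|\tilde m_G(Q)-m_G(Q)|\le2\Delta\qquad(Q\in\mathcal Q).\tag{11}$$
The same bound holds for means over all of $T$. By (10), the event $\Delta>L^{-7}$ has probability at most $CL^{38}N^{-1/2}$. We work on its complement.

*Step 3 (the curves are close).* Put $d=\lceil L^2\rceil$. By Bernstein's theorem, a function that is holomorphic and bounded near $[0,1]$ has degree-$d$ polynomial approximations with error $Ce^{-cd}$. Lemma 1(b) thus gives real polynomials $P,\tilde P$ of degree at most $d$ that are within $1/N$ of $\tau,\tilde\tau$ on $[0,1]$.

Let $\mu$ be the maximum of $|P-\tilde P|$ on $\pi_0(I)$, attained at $p^*$. This interval has length bounded below. By Markov's polynomial inequality, $P-\tilde P$ has constant sign and absolute value at least $\mu/2$ at all its points within $cL^{-4}$ of $p^*$.

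Define
$$W(p)=\big(1-(p-p^*)^2\big)^{\lceil L^{10}\rceil}.$$
Then $W\le e^{-c^2L^2}$ at distance at least $cL^{-4}$ from $p^*$. Since $T$ is good, $W(\pi_0(x_v))\ge1/2$ for at least a fraction $L^{-6}/4$ of its items. Consequently the mean over $T$ of $W\cdot(P-\tilde P)$, evaluated at $\pi_0(x_v)$, has absolute value at least $c'\mu L^{-6}$.

Now consider $W(p_0)(p_1-\tilde P(p_0))$. At the true points it is within $1/N$ of $W\cdot(P-\tilde P)$, and at the fitted points it is within $1/N$ of zero. It is a bounded linear combination of two members of $\mathcal Q$, so (11) gives $\mu\le CL^6\Delta$. By (4),
$$\sup_I|\phi_0-\phi_1|\le\varepsilon:=CL^6\Delta\le C/L.\tag{12}$$

*Step 4 (an approximate fixed point).* Let $\varepsilon_0$ be as in Proposition 2, and suppose $|\phi_0(x)-x|>\varepsilon_0$ throughout $I$. Then $\phi_0$ moves a subinterval of fixed length at one end of $I$ a fixed distance outside $I$. Since $\pi_0=\tilde\pi_0\circ\phi_0$, the function $\operatorname{dist}(p_0,\tilde\pi_0(I))$ has true mean at least $cL^{-6}$. Its fitted mean is zero.

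This function is $1$-Lipschitz, so by Jackson's theorem it is within $C/D$ of a polynomial of degree $D$. Equation (11) then gives $cL^{-6}\le C(L^{-7}+L^{-10})$, which is false. Thus Proposition 2 applies.

*Step 5 (the contrast).* Let $\Lambda=\log\tilde\pi_0^{-1}$. All true and fitted probabilities lie in a fixed compact subinterval of $(0,1)$. On it, $\Lambda$ is within $1/N$ of a polynomial of degree at most $d$ that is bounded by $CL$ on $[0,1]$. To see this, use Lemma 1(b) and approximate $\operatorname{logit}p$ by $\sum_{k\le d}(p^k-(1-p)^k)/k$.

We have $\Lambda(\tilde p_{0v})=\tilde\theta_v$ and $\Lambda(\pi_0(x_v))=\log\phi_0(x_v)$. By (11), the group means of these two quantities differ by at most $CL\Delta$. Since $\omega=1$ on $I$, Proposition 2 gives
$$|\hat\delta_T-\delta_T|\le2\varepsilon^{\kappa-\eta}+CL\Delta.$$
Taking expectations and using (10), (12) and Jensen's inequality proves the theorem. ∎

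## E Proof of Theorem 3 (lower bound)

Fix a small $\eta'>0$. By (3), the exponent is continuous in the endpoints. Choose compact intervals $E_s'$ of positive length in the interiors of $E_s$ whose exponent satisfies $\kappa'\le\kappa+\eta'$. In this section, $\omega$ and $\zeta$ refer to $E_0',E_1',I$.

Let $X_s(w)=e_s+h_s(w+w^{-1})/2$, where $e_s$ and $h_s$ are the midpoint and half-length of $E_s'$. This maps the unit disc conformally onto $\widehat{\mathbb C}\setminus E_s'$. Call its inverse $w_s$, and define
$$\pi_s(z)=1-w_s(z)/w_s(0).$$

### E.1 Realizing a perturbation as a judge

The next lemma perturbs the inverse of a response curve. This device is borrowed from Bercovici and Voiculescu (1995).

**Lemma 4.** *For each sufficiently small $\rho>0$ there is $t_0>0$ with the following property. If $q$ is a real polynomial with $|q|\le t_0$ on $|w|\le e^\rho$, then some $\tilde\pi_s\in\mathcal P_s$ satisfies*
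$$\tilde\pi_s\big(x\,[1+q(w_s(x))]\big)=\pi_s(x)\qquad(x>0).$$
*In particular, $\pi_s\in\mathcal P_s$.*

*Proof.* Drop the index $s$. Let $O_t$ be the closed filled ellipse bounded by $X(\{|w|=e^t\})$. Take $\rho$ small enough that $O_\rho$ lies in the open left half-plane. Consider the polynomial equation in $w$
$$w\big[X(w)(1+q(w))-z\big]=0.\tag{13}$$
For $q=0$ it has two roots, with product $1$. For small $t_0$, Rouché's theorem gives two facts:

- For $z\notin O_{\rho/3}$ there is exactly one root $\tilde w(z)$ in the unit disc. It is holomorphic in $z$ and vanishes at infinity.
- For $z\in O_{2\rho/3}$ there are exactly two roots in $|w|<e^\rho$.

In the second case, the sum $A(z)$ and squared difference $B(z)$ of the roots are holomorphic and real on the real axis. As $t_0\to0$, $B$ converges uniformly to $4((z-e)^2/h^2-1)$. So $B$ has exactly two zeros, one near each end of $E'$, and they are real by symmetry. The segment $\tilde E$ joining them lies in $E_s\cap O_{\rho/3}$.

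The square root of $B$ is single-valued on $O_{2\rho/3}\setminus\tilde E$. One choice of sign in $(A\pm\sqrt B)/2$ agrees with $\tilde w$ on the connected ring between the two ellipses. This extends $\tilde w$ holomorphically to $\widehat{\mathbb C}\setminus\tilde E$, with $\tilde w(\bar z)=\overline{\tilde w(z)}$.

Zero is not a root of (13), and a nonzero real root forces $z$ to be real. Also $\tilde w(z)\sim c/z$ at infinity with $c>0$. Hence $\operatorname{Im}\tilde w<0$ on $\mathbb H$. Uniqueness of the root in the unit disc gives $\tilde w(x[1+q(w(x))])=w(x)$ for $x\ge0$. In particular, $\tilde w(0)=w(0)>0$.

Thus $\tilde\pi=1-\tilde w/w(0)$ maps $\mathbb H$ into $\mathbb H$, is holomorphic and real-symmetric off $\tilde E$, and has $\tilde\pi(\infty)=1$. By the Nevanlinna representation (Donoghue, 1974), such a function equals $1-\int(z+b)^{-1}d\nu(b)$ for a positive measure $\nu$ on $-\tilde E$. The condition $\tilde\pi(0)=0$ says that $dH=d\nu/b$ is a probability law. Then $\tilde\pi(z)=\int z/(z+b)\,dH(b)$, as required. ∎

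### E.2 Two nearly equal perturbations

**Lemma 5.** *For all large integers $n$ there are $\tilde\pi_s\in\mathcal P_s$ such that, uniformly on $I$,*
$$|\phi_0-\phi_1|\le e^{-n},\qquad\log\frac{\phi_0(x)}x=b_n\Big(\frac1{x-\zeta}+o(1)\Big),$$
*where $e^{-n(\kappa+3\eta')}\le|b_n|\le e^{-cn}$ for some $c>0$.*

*Proof.* The construction will give the same expansion for $\phi_0$ and $\phi_1$. We may therefore label the intervals so that $E_0'$ is nearer the origin.

*Step 1 (rational functions).* The function $\omega$ is subharmonic off $I$ and superharmonic off $E'=E_0'\cup E_1'$. Its Riesz decomposition is
$$-\omega(z)=c_0+\int\log|z-t|\,d\mu(t)-\int\log|z-t|\,d\mu'(t),$$
with positive measures $\mu$ on $I$ and $\mu'$ on $E'$ of equal mass. Approximate them weakly by $n^{-1}\sum_i\delta_{t_i}$ and $n^{-1}\sum_i\delta_{t_i'}$, using equally many points. Set
$$f_n(z)=e^{c_0n}\prod_i\frac{z-t_i}{z-t_i'}.$$
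Then $n^{-1}\log|f_n|\to-\omega$ locally uniformly off $E'\cup I$. The maximum principle on small neighborhoods of $I$ gives $\sup_I|f_n|\le e^{-n+o(n)}$.

Let $k_0$ be the sum of the principal parts of $f_n$ at its poles in $E_0'$, and put $k_1=k_0-f_n$. Each $k_s$ has poles only in $E_s'$. On a fixed contour close to $E_s'$, and at infinity, eventually $|f_n|\le1$. By Cauchy's formula, $k_s$ is bounded uniformly in $n$ on compact subsets of $\widehat{\mathbb C}\setminus E_s'$.

*Step 2 (the saddle point).* For $x\in I$, the value $k_0(x)$ is a fixed constant times
$$\oint_\Gamma\frac{f_n(z)}{x-z}\,dz,$$
where $\Gamma$ winds once around $E_0'$ and not around $E_1'$ or $I$.

Choose $\Gamma$ as follows. Start vertically upward from $\zeta$, where $\omega(\zeta+iy)\ge\kappa'+cy^2$ by Lemma 3 and harmonicity. By (7), continue within $\mathbb H\cap\{\omega>\kappa'\}$ to a real point just to the left of $I$. Close the curve by reflection. Away from the short vertical segment through $\zeta$, we have $|f_n|\le e^{-n(\kappa'+c)}$ for some $c>0$.

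Near $\zeta$, write $f_n=\pm e^{-nF_n}$ with $F_n$ holomorphic and real on the real axis. Then $F_n\to F$, where $\operatorname{Re}F=\omega$, $F'(\zeta)=0$ and $F''(\zeta)<0$. So $F_n$ has a real critical point $\zeta_n\to\zeta$. Shift the vertical segment to pass through $\zeta_n$. On it,
$$\operatorname{Re}\big(F_n(\zeta_n+iy)-F_n(\zeta_n)\big)\ge cy^2.$$
Substituting $y=t/\sqrt n$ and using dominated convergence gives, uniformly on $I$,
$$k_0(x)=a_n\Big(\frac1{x-\zeta}+o(1)\Big),\qquad|a_n|\asymp n^{-1/2}e^{-nF_n(\zeta_n)}=e^{-n\kappa'+o(n)}.\tag{14}$$
Since $\kappa'<1$, the same expansion holds for $k_1=k_0-f_n$.

*Step 3 (truncation).* Choose $\gamma>0$ with $|w_s|\le e^{-2\gamma}$ on $I$ for both $s$. Choose $\rho<\gamma$ small enough for Lemma 4, with $3\rho/\gamma\le\eta'$. By Step 1, the $j$th Taylor coefficient of $k_s\circ X_s$ at zero is real and bounded by $Ce^{\rho j}$.

Truncate this series at degree $\lceil n/\gamma\rceil$. The error on $w_s(I)$ is $O(e^{-n})$, and the truncation is $O(e^{2\rho n/\gamma})$ on $|w|\le e^\rho$. Let $q_s$ be the truncation multiplied by $e^{-3\rho n/\gamma}$. Lemma 4 applies to $q_s$ for large $n$ and gives
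$$\phi_s(x)=x\Big[1+e^{-3\rho n/\gamma}\big(k_s(x)+O(e^{-n})\big)\Big]\qquad(x\in I).$$
The bound on $f_n=k_0-k_1$ and (14) finish the proof, with $b_n=e^{-3\rho n/\gamma}a_n$. ∎

### E.3 The two experiments

Apply Lemma 5 with $n=\lceil(1/2+\eta)L\rceil$. The function $\theta\mapsto1/(e^\theta-\zeta)$ is not affine. Hence there are two positive continuous densities on $\Theta$ with equal means and different integrals of this function.

Place each group at equally spaced quantiles of one of these densities. Contract all qualities toward the midpoint of $\Theta$ by the factor $1-L^{-6}$. Then translate one group by $O(1/V)$ to make $\delta=0$ exactly. Define the second pool by $\tilde\theta_v=\log\phi_0(x_v)$. This moves each quality by at most $N^{-c}$, so both pools lie in $\Theta$ and satisfy Assumption 2.

Lemma 5 gives
$$|\tilde\delta|\ge c|b_n|\ge c'N^{-(1/2+\eta)(\kappa+3\eta')}.$$
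Since $\kappa<1$, this exceeds $N^{-\kappa/2-\eta}$ if $\eta'$ was chosen small enough.

Let the first judge draw each context afresh from the law that defines $\pi_{Y_{j-1}}$. Let the second do the same with $\tilde\pi_{Y_{j-1}}$. Both are lag-anchored. Given the observed past, their acceptance probabilities for item $v$ are
$$\pi_s(x_v)=\tilde\pi_s(\phi_s(x_v))\qquad\text{and}\qquad\tilde\pi_s(\phi_0(x_v)),\qquad s=Y_{j-1}.$$
These differ by at most $Ce^{-n}$ and are bounded away from $0$ and $1$. Each rating thus contributes at most $Ce^{-2n}$ to the Kullback–Leibler divergence, and the choices made by the design contribute nothing. By the chain rule, the total divergence is at most $CN^{1+\eta}e^{-2n}\le CN^{-\eta}$. Pinsker's inequality completes the proof. ∎

## F Proof of Corollary 1 (arbitrary bounded memory)

*Step 1 (the anchor).* Let $\bar Y$ be the mean of the first $\ell=\lfloor L^2\rfloor$ ratings. For a large constant $M$, put $S=0$ if $\operatorname{logit}\bar Y\in[M,M+2B+3]$, put $S=1$ if $-\operatorname{logit}\bar Y$ lies in this interval, and put $S=\varnothing$ otherwise. Set
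$$J_0=[M-2B-1,\ M+4B+4],\qquad J_1=-J_0.$$

Choose $t>0$ so small that changing any $p$ with $|\operatorname{logit}p|\le M+2B+3$ by at most $t$ changes its logit by at most $1$. Given $\xi$, every conditional acceptance probability lies in $[\sigma(u-B),\sigma(u+B)]$. By the Azuma–Hoeffding inequality, $\bar Y$ is within $t$ of this interval except with probability $2e^{-2\ell t^2}\le1/N$.

Outside that exceptional event, $S=0$ implies $u\in[M-B-1,M+3B+4]$, and hence $C_{\ell+1}\in J_0$. Also, $u\in[M+B+1,M+B+2]$ implies $S=0$, and this range of $u$ has positive probability. The case $S=1$ is symmetric. So Assumption 1 holds.

*Step 2 (normalization).* Steps 1–3 of Section D apply with goodness defined on $\Theta'$, and they give (12) on $I'=e^{\Theta'}$. In place of Step 4, fix $x_0\in I'$ and put $\lambda=\phi_0(x_0)/x_0$. Both $\pi_0$ and $\tilde\pi_0$ come from laws on $J_0$, so $|\log\lambda|$ is at most the length $6B+5$ of $J_0$.

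Replace $\tilde\pi_s(z)$ by $\tilde\pi_s(\lambda z)$. This divides $\phi_s$ by $\lambda$ and makes $x_0$ a fixed point of $\phi_0$. All four curves now belong to the classes obtained by enlarging each $J_s$ by $6B+5$ on both sides. The enlarged intervals are disjoint for large $M$. Let $\omega^+$ and $\kappa^+$ correspond to them and to $I'$.

Proposition 2 and Step 5 of Section D now give the bound of Theorem 2 with $\kappa$ replaced by
$$\min\Big(\kappa^+,\ \min_I\omega^+\Big)\ \ge\ \min_{I\cup\{-1\}}\omega^+.$$
The inequality holds because $-1$ lies in the gap between the two enlarged singular intervals.

*Step 3 (the exponent tends to one).* Let $h$ be the sum of the Green functions of $\widehat{\mathbb C}\setminus I'$ with poles at $0$ and $\infty$. On the enlarged singular intervals, $h\ge M-C$ with $C$ independent of $M$. The maximum principle gives $1-\omega^+\le h/(M-C)$. Since $h$ is bounded on $I\cup\{-1\}$, the exponent is $1-O(1/M)$. Taking $M$ large proves the corollary. ∎
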